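\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\SNRT}{\mathrm{SNR}_{\mathrm{T}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\yo}{y_{\mathrm{o}}}

\begin{document}

\title{Coding Gives No Asymptotic SNR Gain to Non-Adaptive Binary In-Memory Dot Products Below an Energy-Delay Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the compute SNR of an in-memory dot product over all encodings of the weights, all encodings of the inputs, and all decoders. The array performs $m$ non-adaptive analog reads with independent Gaussian noise. It spends a total energy $E$, in units of the noise, on one dot product of independent $N$-dimensional operands with i.i.d.\ entries. For arrays with $O(N)$ cells and $E/N\to\infty$, it is shown that: 1) for equiprobable $\pm1$ operands and $mE=o(N^2)$, the best compute SNR is $(1+o(1))E/N$, which one uncoded read already attains; 2) for centered uniform operands of any fixed precision and $mE=o(N^2)$, no code asymptotically exceeds $E/N$ by more than 2.7~dB; and 3) for $\pm1$ operands and $m\le N$, the gain over $E/N$ is unbounded once $mE/N^2\to\infty$, so the threshold has the right order. Larger arrays change the threshold by at most the logarithm of the area overhead. The proof combines an uncertainty relation with a sharp bound on the rate at which a bilinear phase generates von Neumann entropy.
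\end{abstract}

\section{Introduction}

An in-memory computing architecture (IMC) forms a dot product (DP) by accumulating charge or current on a bit-line and digitizing the result. Analog noise limits the accuracy of this operation. When operands are mapped directly to circuit quantities, the compute signal-to-noise ratio (SNR) grows linearly with energy, so each extra bit of accuracy multiplies the energy by four \cite{sarpeshkar,murmann}.

Gonugondla, Sakr, Dbouk and Shanbhag \cite{gonugondla} quantified the trade-off between energy, delay and accuracy for three architectures. Under an additive noise model, they found that the SNR of the analog core caps the total SNR. They closed by suggesting that algorithmic methods be used to raise it. Their limits concern fixed mappings of operands to cells, and many other mappings exist. Operands can be sliced, rotated, replicated \cite{garg}, or protected by error-correcting codes \cite{roth}. The readout need not be linear either. Kavishwar and Shanbhag \cite{kavishwar} showed that an analog-to-digital converter (ADC) aligned with the discrete values of the DP can cancel analog noise. In communication, coding across several channel uses makes distortion fall exponentially in their number, and lattice codes extend this to sums when the channel is good enough \cite{nazer}. This leads to the question: \emph{can any representation of weights and inputs beat the linear cost of analog accuracy, and how many conversions does it need?}

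The converses for inner products that allow arbitrary encoders count bits. They include the bounds for Gap-Hamming distance \cite{chakrabarti}, correlation estimation \cite{hadar}, and quantized inner products \cite{ordentlich,bala}. Analog reads of total normalized energy $E$ can be simulated from $O(E)$ bits of information about the weights. For $N$ binary weights, that reduction says nothing once $E$ exceeds a constant multiple of $N$, which is where high SNR begins. A read is also a matrix of bounded factorization norm \cite{linial}, so one could pass to quantum communication bounds \cite{razborov}. That route treats $m$ reads as one coherent protocol and gives up a factor of $m$. Trade-offs between coherent steps and repetitions are known in the query model \cite{ambainis}, where the operands are not block-encoded.

This paper answers the question for non-adaptive reads with independent Gaussian noise by: 1) defining a model in which both encoders and the decoder are arbitrary; 2) proving that the compute SNR is at most linear in energy while the energy-delay product $mE$ is small compared with $N^2$, up to the logarithm of the area overhead; and 3) obtaining the exact slope for binary operands, which is that of the uncoded DP. To our knowledge, no such bound over all encoders was known at high SNR, even up to a constant factor.

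The model is classical, but the proof borrows from quantum information. Cleve \emph{et al.}\ \cite{cleve} used the information carried by an inner-product phase to prove communication bounds. The constant $\kappa_*$ below is the entangling capacity of the Ising interaction, found in \cite{dur,childs}. The uncertainty relation is of the kind used for spin squeezing \cite{wineland}. One step splits the input distribution into concentrated pieces, in the spirit of Austin \cite{austin}, by means of the information bottleneck \cite{tishby}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:limits} gives the model and states the limit, and Section~\ref{sec:proof} proves it. Section~\ref{sec:tradeoffs} derives the resulting trade-offs, and Section~\ref{sec:conclusions} lists their consequences for design.

\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{General Notation}
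Logarithms are natural. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_p$ is the Schatten norm. Inner products are conjugate-linear in the first argument. For a random vector, $\Var f=\Ex\|f-\Ex f\|^2$. A \emph{state} is a positive semidefinite matrix $\rho$ of unit trace, and $H(\rho)=-\tr\rho\log\rho$ is its entropy. A function of the weight vector $w$ is identified with the diagonal matrix, indexed by $w$, that holds its values.

\subsection{The Dot Product and Its Operands}
The ideal output is $\yo=w^\T x$, where $w,x\in\mathbb{R}^N$ are independent. Each has i.i.d.\ entries from a finite alphabet, with zero mean and unit variance. Hence $\Var\yo=N$. We write $\mu_1$ for the law of $w_1$ and $\mu$ for the law of $w$, and we index matrices by their supports. Operands are \emph{binary} if their entries are uniform on $\{\pm1\}$. They are \emph{uniform} if their entries are equiprobable on equally spaced levels.

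The operand laws enter the slope of the bound through one number. For $s,\nu\ge0$, define the single-letter state
\begin{equation}
\omega_\nu(s)(c,c')=\sqrt{\mu_1(c)\mu_1(c')}\;e^{-\nu(c-c')^2/2}\;\Ex\,e^{isx_1(c-c')},
\end{equation}
and let $h_\nu(s)=H(\omega_\nu(s))$. Put
\begin{equation}
\kappa=\sup_{0\le s_1<s_2}\frac{h_0(s_2)-h_0(s_1)}{s_2-s_1},\qquad
\kappa_*=\max_{y\ge0}\frac{2y}{\cosh y}\approx1.3255,\qquad
\gamma=\frac{\kappa_*^2}{\kappa^2}.
\end{equation}
Appendix~\ref{app:constants} shows that $0<\kappa<\infty$ and that
\begin{equation}
\gamma=1\ \text{ for binary operands},\qquad \gamma<1.85\ \text{ for uniform operands of any precision}.
\label{eq:gamma}
\end{equation}

\subsection{Standard Inequalities}
We use the following facts.
\begin{itemize}
\item \emph{Entropy} \cite{wilde}. $H$ is concave and subadditive, and is at most the Shannon entropy of the diagonal. For states $\rho_x$ and any variable $U$, data processing gives $H(\Ex\rho_x)-\Ex H(\Ex[\rho_x|U])\le I(U;x)$.
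\item \emph{Poincar\'e inequality} \cite{bgl}. For independent $\xi_j$, $\Var f(\xi)\le\sum_jc_j\Ex\|\partial_jf\|^2$. One may take $c_j$ to be the variance for a Gaussian, $4$ for the Laplace density $e^{-|l|}/2$, and $1$ for the uniform law on $[0,1]$.
\item \emph{Contraction} \cite{polyanskiy}. If any two output laws of a channel $X\to Y$ are within total variation $\eta_0$, then $I(U;Y)\le\eta_0I(U;X)$ for every Markov chain $U\to X\to Y$.
\item \emph{Bernstein's inequality} \cite{boas}. If an entire function of exponential type at most $c$ is bounded by $1$ on the real line, then its second derivative is bounded by $c^2$ there.
\end{itemize}
Finally, let $c$ be a real random variable and $S\succeq0$ a random matrix with $\Ex S\succ0$. The Schur complement of $\Ex\left[\begin{smallmatrix}c^2S&cS\\cS&S\end{smallmatrix}\right]\succeq0$ gives
\begin{equation}
\Ex[cS]\,(\Ex S)^{-1}\,\Ex[cS]\preceq\Ex[c^2S].
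\label{eq:schur}
\end{equation}

\section{Compute SNR Limits of Coded IMCs}
\label{sec:limits}

\subsection{The Coded IMC Model}
An \emph{IMC code} consists of $m$ reads and a decoder. Read $k$ uses $n_k$ cells and has normalized energy $E_k$. It returns
\begin{equation}
y_k=\sqrt{E_k}\;u_k(w)^\T v_k(x)+z_k,\qquad \|u_k(w)\|\le1,\quad\|v_k(x)\|\le1,
\label{eq:read}
\end{equation}
where the $z_k$ are standard Gaussians, independent of each other and of the operands. The encoders $u_k$ and $v_k$ are arbitrary maps of the whole operand into $\mathbb{R}^{n_k}$. The reads are non-adaptive: $u_k$, $v_k$ and $E_k$ do not depend on earlier outputs.

The decoder sees $y=(y_1,\dots,y_m)$ to infinite precision. It also sees $x$, and it outputs an arbitrary estimate $d(y,x)$. The costs and the accuracy are
\begin{equation}
E=\sum_kE_k,\qquad n=\sum_kn_k,\qquad \ell=\log\Big(e+\frac nN\Big),\qquad
D=\Ex\big(\yo-d(y,x)\big)^2,\qquad\SNRT=\frac ND.
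\end{equation}
Each read needs one conversion. With a fixed number of ADCs and a fixed conversion time, $m$ measures delay and $mE$ measures the energy-delay product.

Encoding and decoding are free. ADC clipping, ADC quantization and further independent noise can all be simulated by the decoder, so an upper bound for \eqref{eq:read} also holds when they are present. For the same reason, raising any $E_k$ cannot lower the best $\SNRT$.

\subsection{Relation to In-Memory Compute Models}
Two compute models of \cite{gonugondla} lead to \eqref{eq:read}.

\emph{Charge redistribution.} Capacitor $C_j$ is charged to $V_{\mathrm{dd}}\tilde u_j(w)\tilde v_j(x)$, where $|\tilde u_j|,|\tilde v_j|\le1$, and the capacitors then share charge. The output has thermal noise of variance $k_{\mathrm B}T/C_{\mathrm{tot}}$, where $C_{\mathrm{tot}}=\sum_jC_j$. Dividing by its standard deviation gives \eqref{eq:read}. The entries of $u_k$ and $v_k$ are $\sqrt{C_j/C_{\mathrm{tot}}}\,\tilde u_j$ and $\sqrt{C_j/C_{\mathrm{tot}}}\,\tilde v_j$, and $E_k=C_{\mathrm{tot}}V_{\mathrm{dd}}^2/k_{\mathrm B}T$. Thus $E$ is the full-swing switching energy in units of $k_{\mathrm B}T$.

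\emph{Charge summing.} Let each of $n_k$ differential cells contribute the product of a stored sign and an input sign, with an independent Gaussian current error of relative size $\sigma_{\mathrm D}$. If no cell is read twice for the same DP, this is \eqref{eq:read} with $E_k=n_k/\sigma_{\mathrm D}^2$.

\subsection{The Limit}
Our main result is the following.

\begin{theorem}
\label{thm:main}
Fix the laws of $w_1$ and $x_1$, and fix $\gamma'>\gamma$. There are constants $\delta,C>0$ such that, for every $N$, every IMC code with
\begin{equation}
E\ge N\qquad\text{and}\qquad mE\,\ell\le\delta N^2
\label{eq:regime}
\end{equation}
satisfies
\begin{equation}
\SNRT\le\gamma'\,\frac EN+C\ell.
\label{eq:main}
\end{equation}
\end{theorem}

For binary operands, $\gamma'$ may be any number above $1$, and one uncoded read attains $1+E/N$. The number of reads does not appear in \eqref{eq:main}. For fixed $E/N$ and $n/N$, condition \eqref{eq:regime} allows it to be proportional to $N$.

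\section{Analysis of the Compute SNR}
\label{sec:proof}

The encoders may be discontinuous, so the Cram\'er--Rao argument of perturbing the operands is unavailable. We instead attach the phase $e^{is\yo}$ to the vector $\sqrt\mu$ and average over $x$. The entropy of the resulting state grows in $s$ at a rate of about $\kappa N$. An uncertainty relation bounds this rate by $2\sqrt{DV}$, where $V$ is a certain variance. We then show that $V$ is at most about $\kappa_*^2E/4$, which gives the theorem. The lemmas not proved here are proved in Appendix~\ref{app:lemmas}.

\subsection{The Probe State}
For $a=(a_0,a_1,\dots,a_m)$ with $a_0\in\mathbb{R}^N$ and $a_k\in\mathbb{R}^{n_k}$, define
\begin{equation}
F(w)=\big(w,u_1(w),\dots,u_m(w)\big),\qquad \psi_a(w)=\sqrt{\mu(w)}\,e^{ia^\T F(w)}.
\end{equation}
Given $s\ge0$, $\nu,\lambda>0$ and $t\ge1$, draw $a$ as follows:
\begin{equation}
a_0=sx+\sqrt\nu\,g_0,\qquad a_k=\phi_kv_k(x)+\sqrt\lambda\,g_k,\qquad
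\phi_k=\sqrt{E_k}\,\theta_k+t^2l_k+tb_k.
\label{eq:probe}
\end{equation}
Here $g_0,\dots,g_m$ are standard Gaussian vectors, $\theta_k\sim\mathcal N(0,1/4)$, $l_k$ has density $e^{-|l|}/2$, and $b_k$ is uniform on $[0,1]$. All are independent of each other and of $x$. The variable $\theta_k$ is the Fourier dual of the read $y_k$. The other variables provide smoothing.

Let $x$ have an arbitrary law $Q$ on its alphabet, still independent of $w$. Define
\begin{equation}
\rho=\rho_Q(s)=\Ex\,\psi_a\psi_a^*,\qquad K=-\log\rho,\qquad f(a)=e^{-ia^\T F}K\psi_a.
\end{equation}
Averaging $\psi_a\psi_a^*$ over $g_0$ alone gives a unitary conjugate of the positive definite matrix $\sqrt{\mu(w)\mu(w')}\,e^{-\nu\|w-w'\|^2/2}$. Hence $\rho\succ0$, and $f$ is bounded and smooth with bounded derivatives.

\subsection{An Uncertainty Relation}
\begin{lemma}
\label{lem:unc}
Let $D_Q$ be the mean squared error of the decoder when $x\sim Q$. Then
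\[
\Big(\frac{d}{ds}H(\rho_Q(s))\Big)^2\le4\,D_Q\,\Var f(a).
\]
\end{lemma}

\begin{IEEEproof}
Let $\Delta(w)=(K\rho)(w,w)/\mu(w)$. This is real because $K$ commutes with $\rho$. Since $\Ex f(a)=\Delta\sqrt\mu$,
\begin{equation}
\Var f(a)=\Ex\|(K-\Delta)\psi_a\|^2.
\label{eq:varf}
\end{equation}
For fixed $x$, regard $\yo$ as a diagonal matrix. Then $\rho'=\Ex\,i[\yo,\psi_a\psi_a^*]$, and $\langle\yo\psi_a,\Delta\psi_a\rangle$ is real. Therefore
\begin{equation}
\frac{d}{ds}H(\rho)=\tr(\rho'K)=2\,\Ex\operatorname{Im}\langle\yo\psi_a,(K-\Delta)\psi_a\rangle.
\label{eq:slope}
\end{equation}

Fix all variables except $\theta=(\theta_1,\dots,\theta_m)$. Multiply $\psi_a$ by the square root $(2/\pi)^{m/4}e^{-\|\theta\|^2}$ of the density of $\theta$, and take the unitary Fourier transform in $\theta$. The result $\Psi(y)$ satisfies
\[
|\Psi(y)(w)|^2=\mu(w)\prod_k\frac1{\sqrt{2\pi}}\exp\Big(-\tfrac12\big(y_k-\sqrt{E_k}\,u_k(w)^\T v_k(x)\big)^2\Big).
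\]
This is the joint law of $(w,y)$ given $x$ in \eqref{eq:read}. By Plancherel's theorem, the average over $\theta$ in \eqref{eq:slope} is
\[
\operatorname{Im}\int\langle\yo\Psi(y),(K-\Delta)\Psi(y)\rangle\,dy
=\operatorname{Im}\int\big\langle(\yo-d(y,x))\Psi(y),(K-\Delta)\Psi(y)\big\rangle\,dy.
\]
The equality holds because $d(y,x)$ is a real scalar and $K-\Delta$ is Hermitian. Average over the remaining variables, and apply the Cauchy--Schwarz inequality, Plancherel's theorem and \eqref{eq:varf}.
\end{IEEEproof}

\subsection{Entropy Rates and Noise Sensitivity}
The next lemma limits how fast a bilinear phase changes entropy. Part (a) is a vector version, for a classical controller, of the bound in \cite{childs}.

\begin{lemma}
\label{lem:rate}
Let $\|u(w)\|\le1$ for all $w$. Let $(v,S)$ be a random pair consisting of a real vector and a bounded matrix $S\succ0$. Put $\sigma(t)=\Ex[e^{itu^\T v}Se^{-itu^\T v}]$.
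\begin{enumerate}
\item[(a)] If $\tr S=1$, then $|H(\sigma(t))-H(\sigma(0))|\le\kappa_*|t|\,(\Ex\|v\|^2)^{1/2}$.
\item[(b)] If $\|v\|\le1$, $0<\alpha<1$ and $p=1/(1-\alpha)$, then $\|\sigma(t)\|_p\le e^{\alpha\kappa_\alpha|t|}\|\sigma(0)\|_p$. Here
\[
\kappa_\alpha=\max_{y\ge0}\frac{2\sinh(\alpha y)}{\alpha\cosh y},
\]
which decreases to $\kappa_*$ as $\alpha\downarrow0$.
\end{enumerate}
\end{lemma}

The Gaussian smoothing in \eqref{eq:probe} makes $f$ vary slowly, at a small cost in entropy. Below, $\|\nabla_kf\|^2$ is the sum of $\|\partial_jf\|^2$ over the coordinates $j$ of $a_k$.

\begin{lemma}
\label{lem:smooth}
For every $Q$ and $s$,
\begin{equation}
\nu\,\Ex\|\nabla_0f\|^2\le N,\qquad
\lambda\sum_{k=1}^m\Ex\|\nabla_kf\|^2\le m\lambda\log^2\!\Big(e\Big(2+\frac n{m\lambda}\Big)\Big).
\label{eq:grad}
\end{equation}
Let $\rho^\circ(s)$ be the probe state when $x$ has its original law and all $\phi_k$ are set to zero. Then
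\begin{equation}
0\le H(\rho^\circ(s))-Nh_\nu(s)\le m\lambda\log\!\Big(e\Big(1+\frac n{m\lambda}\Big)\Big).
\label{eq:cost}
\end{equation}
\end{lemma}

Along the read directions, \eqref{eq:grad} is too weak. The following second-moment bound has the sharp constant and no dependence on dimension.

\begin{lemma}
\label{lem:shift}
For every $\varepsilon>0$ there is a $t\ge1$, depending only on $\varepsilon$, with the following property. Let $x$ take finitely many values, let $\rho_x\succ0$ be states, and put $K=-\log\Ex\rho_x$. Let $W_x=e^{itu^\T v(x)}$ with $\|u(w)\|,\|v(x)\|\le1$. If states $\tau_x$ satisfy
\[
\tau_x\preceq e^{1/t}\rho_x\qquad\text{and}\qquad W_x\tau_xW_x^*\preceq e^{1/t}\rho_x,
\]
then $\Ex\tr\big[\tau_x(W_x^*KW_x-K)^2\big]\le(\kappa_*^2+\varepsilon)\,t^2$.
\end{lemma}

\subsection{Conditioning the Input}
Lemmas~\ref{lem:smooth} and~\ref{lem:shift} control the fluctuation of $f$ at fixed $x$. Its dependence on $x$ passes through arbitrary encoders, so the contributions of different reads could add coherently. Conditioning on a small amount of information about $x$ prevents this.

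\begin{lemma}
\label{lem:bottle}
Let $x$ take finitely many values, let $O$ be the output of a channel with input $x$, and let $0<\eta<1$. There is a finite-valued $U$, generated from $x$ alone, such that $\eta I(U;x)\le I(U;O)$ and, conditionally on each value of $U$,
\begin{equation}
\Var\big(\Ex[G|x]\big)\le\frac\eta{1-\eta}\,\Ex\Var(G|x).
\label{eq:bottle}
\end{equation}
Here $G$ is any square-integrable vector-valued function of $O$ and of independent randomness. It may be chosen differently for each value of $U$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Parameters}
Fix $0<\varepsilon<\kappa/4$. By the definition of $\kappa$ and continuity in $\nu$, there are $0\le s_1<s_2$ and $\nu>0$ with
\begin{equation}
h_\nu(s_2)-h_\nu(s_1)\ge(\kappa-\varepsilon)(s_2-s_1).
\label{eq:chord}
\end{equation}
Let $\eta_0$ be the largest total variation distance between two output laws of the scalar channel $x_1\mapsto s_2x_1+\mathcal N(0,\nu)$. The alphabet is finite, so $\eta_0<1$. Put
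\[
\eta=\frac{1+\eta_0}2,\qquad\beta=\frac\eta{1-\eta},\qquad R=\lceil\beta/\varepsilon\rceil,
\]
and take $t$ from Lemma~\ref{lem:shift}. Set $\lambda=\Lambda E/N$. The constants $\Lambda\ge5t^4$ and $\delta\le1/(3\Lambda)$ are fixed below, in that order. None of these constants depends on $N$ or on the code.

Condition \eqref{eq:regime} gives $m\le\delta N\le\delta E$. Hence
\begin{equation}
\sum_k\Ex\phi_k^2\le\frac E4+3t^4m\le\frac E2,\qquad\lambda\ge5t^4,\qquad m\lambda\le\frac{\Lambda\delta N}\ell\le\frac N\ell.
\label{eq:params}
\end{equation}
The last bounds in \eqref{eq:grad} and \eqref{eq:cost} are nondecreasing in $m\lambda$, being perspectives of nonnegative concave functions. Using \eqref{eq:params} and $1+\log\ell\le\ell$, we obtain
\begin{equation}
\lambda\sum_{k=1}^m\Ex\|\nabla_kf\|^2\le4N\ell,\qquad
0\le H(\rho^\circ(s))-Nh_\nu(s)\le\Lambda\delta\Big(2+\log\frac1{\Lambda\delta}\Big)N.
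\label{eq:small}
\end{equation}

\subsubsection{The conditioning is cheap}
Write $a'=(a_1,\dots,a_m)$. Let $O_0$ be $a_0$ drawn at $s=s_2$, and let $O'=(a'^{(1)},\dots,a'^{(R)})$ consist of $R$ copies of $a'$. All of these are conditionally independent given $x$. Apply Lemma~\ref{lem:bottle} to $O=(O_0,O')$.

The Gaussian channel bound and \eqref{eq:params} give $I(x;a')\le\sum_k\Ex\phi_k^2/(2\lambda)\le N/(4\Lambda)$. By conditional independence,
\[
I(U;O'|O_0)\le I(x;O')\le\frac{RN}{4\Lambda}.
\]
The entries of $x$ are independent, so contraction gives
\[
I(U;O_0)\le\sum_jI(U,x_{<j};O_{0,j})\le\eta_0\sum_jI(U,x_{<j};x_j)=\eta_0I(U;x).
\]
Combining these bounds with $\eta I(U;x)\le I(U;O)$ yields
\begin{equation}
I(U;x)\le\frac{RN}{2\Lambda(1-\eta_0)}.
\label{eq:info}
\end{equation}

\subsubsection{The entropy grows at a rate close to $\kappa N$}
Let $P$ be the original law of $x$, let $Q_U$ be its law given $U$, and put $M(s)=\Ex H(\rho_{Q_U}(s))$. Concavity and data processing give
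\[
0\le H(\rho_P(s))-M(s)\le I(U;x).
\]
Apply Lemma~\ref{lem:rate}(a) over unit time with $u=m^{-1/2}(u_k)_k$ and $v=m^{1/2}(\phi_kv_k(x))_k$. Take $S$ to be the average of $\psi_a\psi_a^*$ given $x$, with all $\phi_k$ set to zero. This gives
\[
|H(\rho_P(s))-H(\rho^\circ(s))|\le\kappa_*\sqrt{mE/2}\le\sqrt\delta\,N.
\]
Together with \eqref{eq:small} and \eqref{eq:info}, these bounds show that, for all $s$,
\[
\Big|\frac{M(s)}N-h_\nu(s)\Big|\le\frac R{2\Lambda(1-\eta_0)}+\sqrt\delta+\Lambda\delta\Big(2+\log\frac1{\Lambda\delta}\Big).
\]
Choose $\Lambda$ large and then $\delta$ small, so that the right side is at most $\varepsilon(s_2-s_1)/2$. By \eqref{eq:chord} and the mean value theorem, some $s\in(s_1,s_2)$ satisfies
\begin{equation}
M'(s)\ge(\kappa-2\varepsilon)N.
\label{eq:growth}
\end{equation}

\subsubsection{The variance at fixed input}
Fix this $s$ and a value of $U$, and work under $Q=Q_U$. Split the conditional variance as
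\[
\Ex\Var(f|x)=\Ex\Var(f|x,\theta)+\Ex\Var\big(\Ex[f|x,\theta]\,\big|\,x\big).
\]
For the first term, use the Poincar\'e inequality in the variables $g_k$, $l_k$ and $b_k$. Since $\|v_k\|\le1$, \eqref{eq:grad}, \eqref{eq:params} and \eqref{eq:small} give
\[
\Ex\Var(f|x,\theta)\le\nu\,\Ex\|\nabla_0f\|^2+(\lambda+4t^4+t^2)\sum_{k=1}^m\Ex\|\nabla_kf\|^2\le9N\ell.
\]

For the second term, note that $\partial f/\partial\theta_k=(\sqrt{E_k}/t)\,\partial f/\partial b_k$. Averaging over $b_k$ turns this derivative into a difference. The Poincar\'e inequality in $\theta$ and Jensen's inequality therefore bound the second term by
\[
\sum_k\frac{E_k}{4t^2}\,\Ex\big\|f|_{b_k=1}-f|_{b_k=0}\big\|^2.
\]
Fix $k$, and put
\[
W_x=e^{itu_k^\T v_k(x)},\qquad\rho_x=\Ex[\psi_a\psi_a^*|x],\qquad\tau_x=\Ex[\psi_a\psi_a^*|x,b_k=0].
\]
The $k$th expectation equals $\Ex\tr[\tau_x(W_x^*KW_x-K)^2]$, and $W_x\tau_xW_x^*=\Ex[\psi_a\psi_a^*|x,b_k=1]$. Given any value of $b_k$, the density of $t^2l_k+tb_k$ is at most $e^{1/t}$ times its unconditional density. Both hypotheses of Lemma~\ref{lem:shift} follow. Hence
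\begin{equation}
\Ex\Var(f|x)\le B,\qquad\text{where }B=\tfrac14(\kappa_*^2+\varepsilon)E+9N\ell.
\end{equation}

\subsubsection{The variance across inputs}
Generate $a_0$ at the chosen $s$ by adding independent $\mathcal N(0,\nu(1-s^2/s_2^2))$ noise to each entry of $(s/s_2)O_0$. Put
\[
G=\frac1R\sum_{j=1}^Rf(a_0,a'^{(j)}),
\]
so that $\Ex[G|x]=\Ex[f|x]$. Given $(x,a_0)$, the $R$ terms are independent. The Poincar\'e inequality in $g_0$ and \eqref{eq:grad} give
\[
\Ex\Var(G|x)=\Ex\Var\big(\Ex[f|x,a_0]\,\big|\,x\big)+\frac1R\,\Ex\Var(f|x,a_0)\le N+\frac BR.
\]
By \eqref{eq:bottle}, $\Var(\Ex[f|x])\le\beta N+\varepsilon B$. Thus, for every value of $U$,
\begin{equation}
\Var f\le(1+\varepsilon)B+\beta N.
\label{eq:total}
\end{equation}

\subsubsection{The SNR bound}
The variable $U$ is generated from $x$ alone, so $\Ex D_{Q_U}=D$. Lemma~\ref{lem:unc}, Jensen's inequality, \eqref{eq:growth} and \eqref{eq:total} give
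\[
(\kappa-2\varepsilon)^2N^2\le M'(s)^2\le4D\big[(1+\varepsilon)B+\beta N\big].
\]
Since $\ell\ge1$, this implies
\[
\SNRT\le\frac{(1+\varepsilon)(\kappa_*^2+\varepsilon)}{(\kappa-2\varepsilon)^2}\,\frac EN+\frac{36(1+\varepsilon)+4\beta}{(\kappa-2\varepsilon)^2}\,\ell.
\]
For small enough $\varepsilon$, the first coefficient is below $\gamma'$. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Energy-Delay-Accuracy Trade-offs}
\label{sec:tradeoffs}

\subsection{Two Reference Architectures}
Two familiar designs show that Theorem~\ref{thm:main} is tight for binary operands. One reads all rows together. The other reads few enough rows at a time that the ADC can restore each partial sum, which is the effect studied in \cite{kavishwar}. We claim no novelty for either.

\begin{proposition}
\label{prop:ach}
For binary operands, the following are attained with $n=N$ cells.
\begin{enumerate}
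\item[(a)] One read of energy $E$ gives $\SNRT=1+E/N$.
\item[(b)] If $m\le N$ and $mE\ge2N^2$, then $m$ reads of total energy at most $E$ give
\[
\SNRT\ge\frac N{5m}\exp\Big(\frac{mE}{4N^2}\Big).
\]
\end{enumerate}
\end{proposition}

The calculation is in Appendix~\ref{app:constants}.

\subsection{The Energy-Delay Threshold}
Fix an area overhead $A\ge1$. Let $\mathrm{SNR}^*$ be the supremum of $\SNRT$ over IMC codes with at most $m$ reads, energy at most $E$, and at most $AN$ cells.

\begin{corollary}
\label{cor:threshold}
For binary operands, along any sequence with $m\le N$ and $E/N\to\infty$,
\[
\frac{\mathrm{SNR}^*}{E/N}\longrightarrow
\begin{cases}1&\text{if }mE/N^2\to0,\\ \infty&\text{if }mE/N^2\to\infty.\end{cases}
\]
For uniform operands of any fixed precision, the limit superior in the first case is below $1.85$, and hence below 2.7~dB.
\end{corollary}

\begin{IEEEproof}
Here $\ell\le\log(e+A)$, and we may raise the energy of a code to exactly $E$. The first case follows from Theorem~\ref{thm:main}, \eqref{eq:gamma} and Proposition~\ref{prop:ach}(a). In the second case, Proposition~\ref{prop:ach}(b) bounds the ratio below by $e^{q/4}/(5q)$, where $q=mE/N^2$.
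\end{IEEEproof}

Extra area helps little. Suppose we require only that $n\le E$, which for charge redistribution means an average of at least $k_{\mathrm B}T$ per cell. Then $\ell\le\log(e+E/N)$, and the same proof gives the first case whenever $mE\log(E/N)=o(N^2)$.

\subsection{Minimum Energy at a Target SNR}
\begin{corollary}
\label{cor:energy}
There are constants $c_1,c_2,S_0>0$, depending only on $A$, with the following property. For binary operands, let $E^*$ be the infimum of the energy needed for $\SNRT\ge S$ with at most $m$ reads and $AN$ cells. If $\min\{S,N/m\}\ge S_0$, then
\[
c_1\min\Big\{S,\frac Nm\Big\}\le\frac{E^*}N\le c_2\min\Big\{S,\frac Nm\log\Big(e+\frac{Sm}N\Big)\Big\}.
\]
\end{corollary}

\begin{IEEEproof}
The upper bound follows from Proposition~\ref{prop:ach}. For the lower bound, take $\gamma'=2$ in Theorem~\ref{thm:main}. Put $\ell_A=\log(e+A)$, and take $S_0>\max\{\ell_A/\delta,\,4+2C\ell_A\}$.

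If a code had $E<N$, raising its energy to $N$ would give $S\le2+C\ell_A$, which is false. So $E\ge N$. If \eqref{eq:regime} fails, then $E/N>(\delta/\ell_A)N/m$. If it holds, then $S\le2E/N+C\ell_A$, and so $E/N\ge S/4$.
\end{IEEEproof}

\section{Conclusions and Summary}
\label{sec:conclusions}
For one DP with i.i.d.\ operands, non-adaptive reads, independent Gaussian noise and bounded area overhead, the results give these guidelines at high SNR:
\begin{itemize}
\item While $mE\ll N^2$, the linear cost of SNR cannot be avoided. No slicing, transform, error-correcting code or digital error compensation changes it.
\item In that regime, the uncoded row-parallel read is asymptotically optimal for binary operands. For uniform multi-bit operands, at most 2.7~dB is available beyond $E/N$.
\item An unbounded coding gain requires $mE$ to be at least of order $N^2$. For binary operands, this is also the order at which plain restoration of partial sums starts to work.
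\item For binary operands, the choice of architecture depends on how the target SNR compares with the number $N/m$ of rows per conversion. Below $N/m$, analog accumulation is optimal up to a constant factor. Above it, restoration is optimal up to a logarithmic factor.
\end{itemize}

The limits are asymptotic. We have not computed $\delta$ and $C$, so Theorem~\ref{thm:main} does not give a numerical bound for a particular array. The model excludes reads chosen from earlier outputs, noise whose variance depends on the operands, and mismatch shared between reads. It also does not amortize energy over the columns of a matrix-vector multiply. These cases remain open, as does the exact slope for multi-bit operands.

\appendices

\section{Entropy and Variance Bounds}
\label{app:lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:rate}:}
Let $S_t=e^{itu^\T v}Se^{-itu^\T v}$. In this proof, $u_j$ and $v_j$ denote coordinates. We have $\sigma'=\sum_ji[u_j,X_j]$, where $X_j=\Ex[v_jS_t]$ is Hermitian. By \eqref{eq:schur},
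\begin{equation}
\sum_jX_j\sigma^{-1}X_j\preceq\Ex[\|v\|^2S_t].
\label{eq:X}
\end{equation}
Work in an eigenbasis of $\sigma=\sigma(t)$, with eigenvalues $q_r$. Put $\pi_{rr'}=(q_r^p+q_{r'}^p)/2$, with $p=1$ in case (a). Multiply \eqref{eq:X} by $\sigma^{p-1}$, take the trace, and symmetrize in $r$ and $r'$. This gives
\[
\sum_{j,r,r'}|X_{j,rr'}|^2\frac{\pi_{rr'}}{q_rq_{r'}}\le c^2\tr\sigma^p,
\]
where $c^2=\Ex\|v\|^2$ in case (a) and $c=1$ in case (b). Also
\[
\sum_{j,r,r'}|u_{j,rr'}|^2\pi_{rr'}=\tr\Big(\sigma^p\sum_ju_j^2\Big)\le\tr\sigma^p.
\]
For a real function $J$, the Cauchy--Schwarz inequality now gives
\[
|\tr(J(\sigma)\sigma')|\le\sum_{j,r,r'}|J(q_r)-J(q_{r'})|\,|u_{j,rr'}|\,|X_{j,rr'}|
\le c\,\tr\sigma^p\cdot\max_{r,r'}\frac{|J(q_r)-J(q_{r'})|\sqrt{q_rq_{r'}}}{\pi_{rr'}}.
\]
Write $q_r/q_{r'}=e^{2y}$ with $y\ge0$. For $J=\log$ and $p=1$, the last ratio is $2y/\cosh y\le\kappa_*$, and the left side is $|dH(\sigma)/dt|$. For $J(q)=q^{p-1}$, the ratio is $2\sinh((p-1)y)/\cosh(py)\le\alpha\kappa_\alpha$, and the left side is $\tr\sigma^p\cdot|d\log\|\sigma\|_p/dt|$. Integrating in $t$ proves both bounds.

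Finally, $\sinh(\alpha y)/\alpha$ decreases to $y$ as $\alpha\downarrow0$. After division by $\cosh y$ the convergence is uniform in $y$, so $\kappa_\alpha\downarrow\kappa_*$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:smooth}:}
Consider coordinate $j$ of $a$, with its function $F_j$. It contains an independent Gaussian term $\sqrt{\lambda_j}\,g$, where $\lambda_j$ is $\nu$ or $\lambda$. Gaussian integration by parts gives
\[
i[F_j,\rho]=\Ex\,\partial_j(\psi_a\psi_a^*)=\lambda_j^{-1/2}\,\Ex[g\,\psi_a\psi_a^*].
\]
Let $q_r$ be the eigenvalues of $\rho$, and put $L_{rr'}=\log(q_r/q_{r'})$. Taking the trace of \eqref{eq:schur} in the eigenbasis gives
\begin{equation}
\sum_{r,r'}q_r|F_{j,rr'}|^2\,(2\cosh L_{rr'}-2)\le1/\lambda_j.
\label{eq:fisher}
\end{equation}
Since $\partial_jf=ie^{-ia^\T F}[K,F_j]\psi_a$,
\[
\Ex\|\partial_jf\|^2=\sum_{r,r'}q_r|F_{j,rr'}|^2L_{rr'}^2.
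\]
The inequality $L^2\le2\cosh L-2$ gives the first bound in \eqref{eq:grad}.

For the second bound, let $j$ range over the $n$ coordinates of $a_1,\dots,a_m$. The weights $q_r|F_{j,rr'}|^2/m$ have total mass at most $1$. Put any missing mass at $L=0$. Under the resulting law, \eqref{eq:fisher} gives $\Ex e^{|L|}\le2+n/(m\lambda)$. The function $y\mapsto\log^2(ey)$ is increasing and concave for $y\ge1$, and $L^2\le\log^2(e\cdot e^{|L|})$. Jensen's inequality completes the proof of \eqref{eq:grad}.

The state $\rho^\circ(s)$ is an average of unitary conjugates of $\omega_\nu(s)^{\otimes N}$. Concavity gives the lower bound in \eqref{eq:cost}.

For the upper bound, put $u=(u_1,\dots,u_m)$. Then $\rho^\circ(s)$ is the entrywise product of $\omega_\nu(s)^{\otimes N}$ and $e^{-\lambda\|u(w)-u(w')\|^2/2}$. The first factor is the Gram matrix of vectors $\sqrt{\mu(w)}\,\xi_w$ with $\|\xi_w\|=1$. The second is the Gram matrix of the unit vectors
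\[
\chi_w(r)=\prod_{j=1}^ne^{-\lambda u(w)_j^2/2}\,\frac{(\sqrt\lambda\,u(w)_j)^{r_j}}{\sqrt{r_j!}},\qquad r\in\{0,1,2,\dots\}^n.
\]
So $\rho^\circ(s)$ has the same nonzero spectrum as $\sum_w\mu(w)\,\xi_w\xi_w^*\otimes\chi_w\chi_w^*$. By subadditivity,
\[
H(\rho^\circ(s))\le Nh_\nu(s)+H\Big(\sum_w\mu(w)\chi_w\chi_w^*\Big).
\]
The diagonal of the last state is a mixture of product Poisson laws with $\Ex\sum_jr_j\le m\lambda$. Its entropy is at most that of $n$ independent geometric variables of mean $m\lambda/n$. That entropy is at most $m\lambda\log(e(1+n/(m\lambda)))$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:shift}:}
Let $\rho=\Ex\rho_x$ and $K_x=W_x^*KW_x$. Define the entire function
\[
\Phi(\zeta)=\Ex\tr\big[\tau_xW_x^*\rho^{\zeta/t}W_x\rho^{-\zeta/t}\big]=\Ex\tr\big[\tau_xe^{-\zeta K_x/t}e^{\zeta K/t}\big].
\]
Then $t^2\Phi''(0)=\Ex\tr[\tau_x(K_x^2-2K_xK+K^2)]$, so
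\begin{equation}
\operatorname{Re}\Phi''(0)=t^{-2}\,\Ex\tr[\tau_x(K_x-K)^2].
\label{eq:second}
\end{equation}

Suppose that $\alpha=2\operatorname{Re}\zeta/t$ lies in $(0,1)$. Use Lemma~\ref{lem:rate}(b) with $S=\rho^{-\zeta/t}\rho_x\rho^{-\bar\zeta/t}$. Here $\sigma(0)=\rho^{1-\alpha}$, so $\|\sigma(0)\|_p=1$. Apply in turn the Cauchy--Schwarz inequality, the bound on $\tau_x$, and H\"older's inequality with $\|\rho^\alpha\|_{1/\alpha}=1$:
\begin{align*}
|\Phi(\zeta)|^2&\le\Ex\tr\big[\rho^\alpha W_x\rho^{-\zeta/t}\tau_x\rho^{-\bar\zeta/t}W_x^*\big]\\
&\le e^{1/t}\tr[\rho^\alpha\sigma(t)]\le e^{1/t}\|\sigma(t)\|_p\le e^{1/t}e^{\alpha\kappa_\alpha t}.
\end{align*}

For $\operatorname{Re}\zeta<0$, put $\tilde\tau_x=W_x\tau_xW_x^*$. Cyclicity of the trace gives
\[
\overline{\Phi(\zeta)}=\Ex\tr\big[\tilde\tau_xW_x\rho^{-\bar\zeta/t}W_x^*\rho^{\bar\zeta/t}\big].
\]
This is the definition of $\Phi$ with $(\tau_x,v,\zeta)$ replaced by $(\tilde\tau_x,-v,-\bar\zeta)$, so the same estimate applies. Including the imaginary axis by continuity, with $\kappa_0=\kappa_*$, we obtain
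\begin{equation}
|\Phi(\zeta)|\le\exp\Big(\frac1{2t}+\kappa_{2|\operatorname{Re}\zeta|/t}\,|\operatorname{Re}\zeta|\Big)\qquad\text{for }|\operatorname{Re}\zeta|<t/2.
\label{eq:strip}
\end{equation}

If the lemma failed for some $\varepsilon$, there would be counterexamples with $t\to\infty$. By \eqref{eq:strip} and Montel's theorem, a subsequence of their functions $\Phi$ converges locally uniformly to an entire function $\Phi_\infty$ with $|\Phi_\infty(\zeta)|\le e^{\kappa_*|\operatorname{Re}\zeta|}$. Bernstein's inequality for $y\mapsto\Phi_\infty(iy)$ gives $|\Phi_\infty''(0)|\le\kappa_*^2$. But \eqref{eq:second} gives $\operatorname{Re}\Phi_\infty''(0)\ge\kappa_*^2+\varepsilon$, a contradiction.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:bottle}:}
For a law $Q$ of $x$, put $\Gamma(Q)=I_Q(x;O)-\eta H_Q(x)$, where $H_Q(x)$ is the Shannon entropy. This function is continuous on a finite-dimensional simplex. By Carath\'eodory's theorem and compactness, some finite decomposition $P=\Ex Q_U$ of the law of $x$ minimizes $\Ex\Gamma(Q_U)$. Comparison with the trivial decomposition gives
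\[
\eta I(U;x)-I(U;O)=\Ex\Gamma(Q_U)-\Gamma(P)\le0.
\]

Let $Q$ be a component of positive weight, and let $\varphi(x)$ be real with zero mean under $Q$. For small $c$, split $Q$ equally into $(1+c\varphi)Q$ and $(1-c\varphi)Q$. The average of $\Gamma$ over these two laws exceeds $\Gamma(Q)$ by
\[
\frac{c^2}2\Big(\eta\,\Ex\varphi^2-\Ex\big(\Ex[\varphi|O]\big)^2\Big)+O(c^4).
\]
By minimality, $\Ex(\Ex[\varphi|O])^2\le\eta\,\Ex\varphi^2$.

Now let $G$ be real and centered under $Q$, and take $\varphi=\Ex[G|x]$. Then
\[
\Ex\varphi^2=\Ex[G\varphi]=\Ex\big[G\,\Ex[\varphi|O]\big]\le\sqrt{\eta\,\Ex G^2\,\Ex\varphi^2}.
\]
Hence $\Var(\Ex[G|x])\le\eta\Var G$. The law of total variance turns this into \eqref{eq:bottle}. For vector-valued $G$, sum over the real and imaginary parts of its coordinates.\hfill$\blacksquare$

\section{Operand Constants and Achievable SNR}
\label{app:constants}

\noindent\textbf{Derivation of \eqref{eq:gamma}:}
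The state $\omega_0(0)$ has rank one, while $\omega_0(s)$ is a mixture of non-parallel vectors for small $s>0$. So $\kappa>0$. For $\nu>0$, Lemma~\ref{lem:rate}(a) shows that $h_\nu$ is Lipschitz with constant $\kappa_*\max|w_1|$. Letting $\nu\to0$ gives $\kappa<\infty$.

For binary operands, $\omega_0(s)$ has eigenvalues $\cos^2s$ and $\sin^2s$. Hence $h_0'(s)=\sin(2s)\log\cot^2s$. With $|\cot s|=e^y$, its magnitude is $2|y|/\cosh y$. As $s$ ranges over $(0,\pi/4)$, the derivative is positive and $y$ takes every positive value. So $\kappa=\kappa_*$ and $\gamma=1$.

For uniform operands, both laws are symmetric and $\Ex w_1^4,\Ex x_1^4\le9/5$. The state $\omega_0(s)$ is block diagonal on even and odd functions. The odd block has trace $q=\Ex\sin^2(sw_1x_1)$, so
\[
h_0(s)\ge-q\log q-(1-q)\log(1-q).
\]
Take $s=0.4$. The inequalities $y^2-y^4/3\le\sin^2y\le y^2$ give $0.1323\le q\le0.16$, and hence $h_0(0.4)>0.3906$. Therefore $\kappa>0.976$ and $\gamma<(1.326/0.976)^2<1.85$.

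\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:ach}:}
For (a), take $u_1=w/\sqrt N$ and $v_1=x/\sqrt N$. Then $y_1=(\sqrt E/N)\,\yo+z_1$, and the best linear estimate has $D=N/(1+E/N)$.

For (b), put $\alpha^2=mE/(2N^2)\ge1$. Split the coordinates into $m$ nonempty blocks of sizes $n_k\le2N/m$. Let $u_k$ and $v_k$ be the $k$th blocks of $w$ and $x$ divided by $\sqrt{n_k}$, and put $E_k=\alpha^2n_k^2$. The total energy is at most $2\alpha^2N^2/m=E$.

The value $y_k/\alpha$ is the $k$th partial sum plus $z_k/\alpha$. Round it to the nearest integer with the parity of $n_k$, and add the results. The rounding errors are independent and centered. An error has magnitude at least $2j$ only if $|z_k|\ge(2j-1)\alpha$. Its second moment is therefore at most
\[
4\sum_{j\ge1}(2j-1)\,e^{-(2j-1)^2\alpha^2/2}\le5e^{-\alpha^2/2}.
\]
Hence $D\le5m\,e^{-mE/(4N^2)}$.\hfill$\blacksquare$

\begin{thebibliography}{99}

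\bibitem{sarpeshkar} R.~Sarpeshkar, ``Analog versus digital: Extrapolating from electronics to neurobiology,'' \emph{Neural Computation}, vol.~10, 1998.

\bibitem{murmann} B.~Murmann, ``Mixed-signal computing for deep neural network inference,'' \emph{IEEE Trans. VLSI Syst.}, vol.~29, 2021.

\bibitem{gonugondla} S.~K. Gonugondla, C.~Sakr, H.~Dbouk, and N.~R. Shanbhag, ``Fundamental limits on energy-delay-accuracy of in-memory architectures in inference applications,'' arXiv:2012.13645, 2020.

\bibitem{garg} S.~Garg \emph{et al.}, ``Dynamic precision analog computing for neural networks,'' arXiv:2102.06365, 2021.

\bibitem{roth} R.~M. Roth, ``Fault-tolerant dot-product engines,'' arXiv:1708.06892, 2017.

\bibitem{kavishwar} M.~Kavishwar and N.~Shanbhag, ``Compute SNR-optimal analog-to-digital converters for analog in-memory computing,'' arXiv:2507.09776, 2025.

\bibitem{nazer} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

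\bibitem{chakrabarti} A.~Chakrabarti and O.~Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.}, vol.~41, 2012.

\bibitem{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' arXiv:1901.09100, 2019.

\bibitem{ordentlich} O.~Ordentlich and Y.~Polyanskiy, ``Optimal quantization for matrix multiplication,'' arXiv:2410.13780, 2024.

\bibitem{bala} K.~Balasubramanian, S.~Bhandari, and S.~P. Kasiviswanathan, ``Query-dependent reading for quantized inner-product estimation: A minimax separation,'' arXiv:2610.24890, 2026.

\bibitem{linial} N.~Linial and A.~Shraibman, ``Lower bounds in communication complexity based on factorization norms,'' \emph{Random Struct. Algorithms}, vol.~34, 2009.

\bibitem{razborov} A.~A. Razborov, ``Quantum communication complexity of symmetric predicates,'' \emph{Izvestiya: Mathematics}, vol.~67, 2003.

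\bibitem{ambainis} A.~Ambainis, A.~Gily\'en, and M.~Kokainis, ``Tight bounds for hybrid quantum-classical query algorithms,'' arXiv:2610.06803, 2026.

\bibitem{cleve} R.~Cleve, W.~van Dam, M.~Nielsen, and A.~Tapp, ``Quantum entanglement and the communication complexity of the inner product function,'' in \emph{Quantum Computing and Quantum Communications}, LNCS 1509, Springer, 1999.

\bibitem{dur} W.~D\"ur, G.~Vidal, J.~I. Cirac, N.~Linden, and S.~Popescu, ``Entanglement capabilities of nonlocal Hamiltonians,'' \emph{Phys. Rev. Lett.}, vol.~87, 137901, 2001.

\bibitem{childs} A.~M. Childs, D.~W. Leung, F.~Verstraete, and G.~Vidal, ``Asymptotic entanglement capacity of the Ising and anisotropic Heisenberg interactions,'' arXiv:quant-ph/0207052, 2002.

\bibitem{wineland} D.~J. Wineland, J.~J. Bollinger, W.~M. Itano, F.~L. Moore, and D.~J. Heinzen, ``Spin squeezing and reduced quantum noise in spectroscopy,'' \emph{Phys. Rev. A}, vol.~46, 1992.

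\bibitem{austin} T.~Austin, ``Measure concentration and the weak Pinsker property,'' arXiv:1705.00302, 2017.

\bibitem{tishby} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. Allerton Conf.}, 1999.

\bibitem{wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge Univ. Press, 2017.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{polyanskiy} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}, Springer, 2017.

\bibitem{boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\end{thebibliography}

\end{document}
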